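\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}

\title{Hyperedge Filling and Node Classification:\\ A Short Proof by Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperedge filling is a self-supervised task in which one member of a hyperedge is predicted from the others.
\citet{kim2024hypeboy} support the task with a two-part guarantee.
First, a gradient step on the filling loss raises the accuracy of node classification whenever the summed features of the other members point toward the correct class.
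Second, this condition has probability at least $1/2$, and the probability grows strictly as the affinity parameter $p$ moves away from $1/2$.
Their proof of the second part takes several pages of binomial and Gaussian calculations.
We give a short, self-contained proof of the whole guarantee.
Its key is that the probability equals $1/2+(2p-1)h(p)$, where $h$ is strictly increasing and vanishes at $1/2$.
The lower bound and the strict monotonicity follow together, for every hyperedge size and feature dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Groups, such as the authors of a paper or the members of a committee, are naturally modeled as the hyperedges of a hypergraph.
They also provide a training signal that needs no labels: hide one member of a group, and ask a model to recover it.
This task, \textit{hyperedge filling}, underlies the method \textsc{HypeBoy} of \citet{kim2024hypeboy}.

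The main theoretical result of that work connects the task to node classification in two parts.
Their Theorem~1 gives a condition under which the task improves accuracy, and their Theorem~2 describes how likely the condition is.
Nearly all of the work lies in the second part, whose proof analyzes an explicit binomial sum term by term.
This leaves two questions.
\textbf{(1)} Which properties of the model make the result true?
\textbf{(2)} Can it be deduced from those properties directly?

We answer both by observing that the missing node and the other members are linked only through the hidden class of their hyperedge.
Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item \textbf{Factorization}: We write the excess of the probability over $1/2$ as a product of two increasing functions with a common zero (Section~\ref{sec:strategy}).
\item \textbf{Short proof}: We prove both theorems (Section~\ref{sec:task}) at full strength (Appendix~\ref{sec:proofs}). For the second, we need no derivative, no split by parity, and no comparison of Gaussian increments.
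\item \textbf{Scope}: The same proof covers all symmetric feature noise with a positive density (Appendix~\ref{sec:ext}).
\end{itemize}

\section{Related Work}\label{sec:related}

We recall the earlier analysis of the task and the sources of the tools that we use.

\textbf{Hyperedge filling.}
The task, the data model, and both theorems are due to \citet{kim2024hypeboy}.
\textsc{HypeBoy} is reviewed by \citet{kim2024survey} and serves as a comparison method in \citet{li2026random}.
To our knowledge, the original proof is the only earlier one.
We compare it with ours in Appendix~\ref{sec:compare}.

\textbf{Size bias.}
A given node is more likely to belong to a hyperedge that has many members of its class.
The same weighting appears in the affinity scores of \citet{veldt2023}.
It is classical that size biasing removes one trial from a binomial variable and adds one success, and that it reweights the components of a mixture by their means \citep[Sections~2.2.6 and~2.4]{arratia2019}.
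Our first step is an instance of these facts, which we verify directly.

\textbf{Monotone voting rules.}
The other members of a hyperedge can be viewed as holding a noisy majority vote on the class of the missing node.
\citet{haggstrom2006} study monotone antisymmetric rules under dependent votes, including mixtures of independent votes.
They note that under positive association, every voter is nonnegatively correlated with the outcome, which parallels the lower bound of $1/2$.
For monotonicity in the parameter, we use the standard coupling by uniform variables, familiar from percolation \citep{grimmett1999}.

\section{Task and Theoretical Results}\label{sec:task}

This section describes the setting of \citet{kim2024hypeboy} and states their two theorems.

\textbf{Preliminaries.}
A hypergraph consists of a node set $\V$ and a family of nonempty subsets of $\V$, called hyperedges.
Node $v_t$ has a feature vector $\x_t\in\mathbb{R}^d$.
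We write $\one$ for the all-ones vector, $B(n,r)$ for the binomial distribution, and $\Phi$ for the standard normal distribution function.
For a hyperedge $e$ and a missing node $v_i\in e$, the \textit{query subset}, its feature sum, and its score are
\[
q=e\setminus\{v_i\},\qquad \w=\sum_{v_t\in q}\x_t,\qquad T=\one^\top\w .
\]

\subsection{Basic setting}

\begin{assumption}[Node classes and features]\label{as:feat}
The set $\V$ is partitioned into classes $C_1$ and $C_0$ of $N$ nodes each.
The features are independent, with $\x_t\sim\mathcal{N}(\vmu_a,\mathbf{I})$ for $v_t\in C_a$, where $\vmu_1=\one/2$ and $\vmu_0=-\one/2$.
\end{assumption}

\begin{assumption}[Hypergraph topology]\label{as:top}
Fix an affinity parameter $p\in[0,1]$, and put $r_1=p$ and $r_0=1-p$.
A hyperedge $e$ of prescribed size $S$, where $2\le S\le N$, is drawn independently of the features.
It receives a uniformly random class $c\in\{0,1\}$, and given $c$, we have $|e\cap C_1|\sim B(S,r_c)$.
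Given $c$ and this count, the members are chosen uniformly within each class.
\end{assumption}

The independence, the uniform choice, and the bound $S\le N$ are implicit in the original statement.
The first two are used in its proof, and the third is needed for the model to be defined.

The representation of $v_i$ is obtained as follows:
\begin{enumerate}[leftmargin=*,label=(\textbf{F\arabic*})]
\item The filling loss is $\mathcal{L}=-\log\big(\exp(\x_i^\top\w)\big/\sum_{v_t\in\V}\exp(\x_t^\top\w)\big)$.
\item The representation is $\z_i=\x_i-\gamma\nabla_{\x_i}\mathcal{L}$, for an arbitrary fixed $\gamma>0$.
\end{enumerate}
The Gaussian naive Bayes classifier $\mathcal{F}$ returns the class whose density at the input is strictly larger.
The log-ratio of the two densities at $\x$ is $\one^\top\x$.
Hence $\mathcal{F}(\x)=1$ exactly when $\one^\top\x>0$, and $\mathcal{F}(\x)=0$ exactly when $\one^\top\x<0$.

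\subsection{When hyperedge filling improves classification}

The first theorem says that the update helps a node of $C_1$ whenever the score is positive.

\begin{theorem}[Improvement in effectiveness; \citealp{kim2024hypeboy}]\label{thm:one}
Under Assumption~\ref{as:feat}, fix a hyperedge $e$ and a node $v_i\in e\cap C_1$.
For all values of $(\x_t)_{t\ne i}$ with $T>0$,
\[
P\big(\mathcal{F}(\z_i)=1\mid(\x_t)_{t\ne i}\big)>P\big(\mathcal{F}(\x_i)=1\big).
\]
The inequality also holds if we condition only on query features with $T>0$, or only on the event $T>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof1}.
\end{proof}

The second theorem says how often the score is positive when the hyperedge is random.

\begin{theorem}[Realization of condition; \citealp{kim2024hypeboy}]\label{thm:two}
Under Assumptions~\ref{as:feat} and~\ref{as:top}, fix $v_i\in C_1$ and let $R(p)=P(T>0\mid v_i\in e)$. Then:
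\begin{enumerate}
\item $R(p)\ge 1/2$ for every $p\in[0,1]$.
\item $R$ is strictly decreasing on $[0,1/2]$ and strictly increasing on $[1/2,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof2}.
\end{proof}

The conditioning on $v_i\in e$ is the one specified by \citet[Appendix~A.2]{kim2024hypeboy}.

\textbf{Generalization to the class $C_0$.}
Exchange the two classes, replace $c$ by $1-c$, and negate all features.
This preserves the model and the loss, and it negates $T$ and $\z_i$.
Both theorems therefore hold for $v_i\in C_0$, with the condition $T<0$ and the output $\mathcal{F}=0$.

\section{Proposed Proof Strategy}\label{sec:strategy}

We outline the three steps of the proof of Theorem~\ref{thm:two} and explain what each one saves.
Let $m=S-1$ be the size of the query subset, and let $K=|q\cap C_1|$.

\subsection{Step 1: Removing the missing node}
Given $v_i\in e$, the hyperedge has class $1$ with probability $p$.
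Given also its class $c$, the count $K$ has distribution $B(m,r_c)$.

\textbf{Role.}
The conditioning weights each hyperedge by its number of members in $C_1$.
The original proof carries this weight through every calculation.
Here it becomes a single factor, $p$ or $1-p$, outside the sum.

\subsection{Step 2: Factorization by symmetry}
Let $1/2+h(r)$ be the probability of a positive score when $K\sim B(m,r)$.
The symmetry between the classes gives $h(1-r)=-h(r)$, and so
\[
R(p)=\tfrac12+(2p-1)\,h(p).
\]

\textbf{Role.}
The factor $2p-1$ measures how well the missing node agrees with the class of the hyperedge, and $h(p)$ measures the same for the query subset.
We can now treat them separately.

\subsection{Step 3: Monotone coupling}
Raising $r$ can only move query nodes from $C_0$ to $C_1$, so $h$ is increasing.

\textbf{Role.}
Both factors increase and change sign at $1/2$.
This one observation yields both statements of the theorem.

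\section{Conclusion}

We have reproved the guarantee that connects hyperedge filling to node classification.
Its harder half reduces to a product formula, which uses only the symmetry between the classes and the monotonicity of the score in the class count.

\appendix

\section{Proofs}\label{sec:proofs}

The two proofs below are complete and rely on no cited result.

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:proof1}

\begin{proof}
Fix $(\x_t)_{t\ne i}$ with $T>0$.
This fixes $\w$ and $A=\sum_{t\ne i}\exp(\x_t^\top\w)>0$, and by independence it leaves the law of $\x_i$ unchanged.
Since $\mathcal{L}=\log\big(1+A\exp(-\x_i^\top\w)\big)$, we have
\[
\one^\top\z_i=\one^\top\x_i+\frac{\gamma AT}{A+\exp(\x_i^\top\w)}>\one^\top\x_i .
\]
Thus the open set $\{\x_i:\one^\top\z_i>0\}$ contains the closed half-space $\{\x_i:\one^\top\x_i\ge0\}$.
In particular, it contains a ball about the origin.
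Half of this ball lies outside the half-space, and that half has positive Gaussian probability.
This proves the strict inequality.
Averaging over the fixed features gives the other two forms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:proof2}

\begin{proof}
Put $m=S-1\ge1$ and $K=|q\cap C_1|$.

\textbf{Step 1.}
A hyperedge with $k+1$ members in $C_1$ contains $v_i$ with probability $(k+1)/N$.
So, for $a\in\{0,1\}$ and $0\le k\le m$,
\begin{align*}
P(c=a,\ v_i\in e,\ K=k)
&=\frac12\binom{m+1}{k+1}r_a^{k+1}(1-r_a)^{m-k}\,\frac{k+1}{N}\\
&=\frac{m+1}{2N}\cdot r_a\cdot\binom{m}{k}r_a^{k}(1-r_a)^{m-k}.
\end{align*}
As $r_0+r_1=1$, these terms sum to $(m+1)/(2N)$.
Hence, given $v_i\in e$, the law of $K$ is the mixture of $B(m,p)$ and $B(m,1-p)$ with weights $p$ and $1-p$.

\textbf{Step 2.}
Given $e$, the score $T$ is normal with mean $d(K-m/2)$ and variance $md$.
It is therefore positive with probability $1/2+\psi(K)$, where
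\[
\psi(k)=\Phi\big((k-m/2)\sqrt{d/m}\,\big)-\tfrac12 .
\]
The function $\psi$ is strictly increasing, and $\psi(m-k)=-\psi(k)$.
Let $h(r)=\mathbb{E}\,\psi(K_r)$, where $K_r\sim B(m,r)$.
Since $m-K_r\sim B(m,1-r)$, we have $h(1-r)=-h(r)$, and in particular $h(1/2)=0$.
By Step~1,
\begin{equation}\label{eq:product}
R(p)=\tfrac12+p\,h(p)+(1-p)\,h(1-p)=\tfrac12+(2p-1)\,h(p).
\end{equation}

\textbf{Step 3.}
Take $K_r=|\{j:U_j\le r\}|$, where $U_1,\dots,U_m$ are independent and uniform on $(0,1)$.
If $r<r'$, then $K_r\le K_{r'}$, with strict inequality on the event $r<U_1\le r'$, which has positive probability.
So $h$ is strictly increasing on $[0,1]$.

Both $2p-1$ and $h(p)$ are thus strictly increasing and vanish at $1/2$.
By Eq.~(\ref{eq:product}),
\[
R(p)-\tfrac12=|2p-1|\cdot|h(p)|\ge0,
\]
which is the first statement.
The two nonnegative factors strictly decrease on $[0,1/2]$ and strictly increase on $[1/2,1]$.
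So does their product, which is the second statement.
\end{proof}

\section{Discussions}

\subsection{Comparison with the original proof}\label{sec:compare}

\textbf{Theorem~\ref{thm:one}.}
Our argument is a condensed form of that of \citet{kim2024hypeboy}, and the idea that the update adds a positive multiple of $\w$ is theirs.
We add the open-set observation, which shows that the gain in accuracy is strictly positive.
The original proof asserts this point without argument.

\textbf{Theorem~\ref{thm:two}.}
The substantial simplification is here.
Both proofs start from the inclusion probability of $v_i$ and the normal law of $T$.
From these, \citet{kim2024hypeboy} obtain
\[
R(p)=\frac1S\sum_{s=0}^{S}\binom Ss s\,\big(p^s(1-p)^{S-s}+(1-p)^sp^{S-s}\big)\,
\Phi\Big((2s-1-S)\sqrt{\tfrac{d}{4(S-1)}}\Big),
\]
which equals Eq.~(\ref{eq:product}) under the substitution $s=k+1$.
The proofs then differ as follows.
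\begin{itemize}[leftmargin=*]
\item Cases: the original folds the sum about $S/2$ and treats odd and even $S$ separately. Ours has one case.
\item Coefficients: the original compares increments of $\Phi$ to show that the folded coefficients increase. Ours uses only that $\Phi-1/2$ is odd and strictly increasing.
\item Weights: the original differentiates the folded binomial weights in $p$ and argues that the derivative changes sign once as $s$ varies. Ours uses $K_r\le K_{r'}$.
\item Lower bound: the original needs a further pairing argument at $p=1/2$, again by parity. In ours, the bound is the sign of a product, which also shows that equality holds exactly at $p=1/2$.
\end{itemize}

\subsection{Extension beyond Gaussian features}\label{sec:ext}

Keep the classifier $\mathcal{F}$, and let $\x_t=\vmu_a+\boldsymbol{\xi}_t$ for $v_t\in C_a$.
Suppose that the $\boldsymbol{\xi}_t$ are independent, with a common density that is even and everywhere positive.
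Both theorems still hold.
The proof of Theorem~\ref{thm:one} needs only that a half-ball has positive probability.
In the proof of Theorem~\ref{thm:two}, take $\psi(k)=G\big(d(k-m/2)\big)-1/2$, where $G$ is the distribution function of $\one^\top(\boldsymbol{\xi}_1+\dots+\boldsymbol{\xi}_m)$.
This variable is symmetric, has no atoms, and has full support.
Hence $G-1/2$ is odd and strictly increasing, and the rest of the proof is unchanged.

\end{document}
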